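# The Optimal Duration of Collision-Free Trekking in Opportunistic Spectrum Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the trekking approach to opportunistic spectrum access, an unknown number of secondary users start on distinct channels and climb to the best ones. A user can detect another only while the primary user of the channel is absent. With $N$ channels, vacancy probabilities above $\theta$ and failure probability $\delta$, the original trekking phase lasts $O(N^2\log(N/\delta)/\theta)$ slots. We ask how long trekking has to last if it must never cause a collision. For vacancy probabilities $0.9\ge\mu_1\ge\dots\ge\mu_N>0$ and at most $\bar U\ge 2$ users, the answer up to absolute constants is
$$\sum_{k=1}^N\frac{1}{\mu_1+\dots+\mu_k}+\frac{\Lambda}{a_{\lceil N/\Lambda\rceil}},\qquad \Lambda=\ln\frac{\bar U}{\delta},$$
where $a_k$ is the average of the $k$ largest probabilities. In particular, $O(\log(N/\delta)/\theta)$ slots always suffice. The algorithm is deterministic and uses only energy detection. The lower bound holds even with shared randomness and packets of unlimited length.

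## I. Introduction

In an infrastructure-less cognitive radio network, secondary users (SUs) share the channels left vacant by primary users (PUs), with no controller to assign them. The throughput is largest when the $U$ SUs occupy the $U$ channels that are most often vacant. Usually no SU knows $U$.

Kumar, Darak, Hanawal and Yadav [1] split this task into two phases. In the channel characterization (CC) phase of their TSN algorithm, the SUs learn the ranking of the channels and end on distinct, but arbitrary, channels. In the trekking phase, each SU watches the next better channel and moves there if it detects no other SU. Sensing replaces collisions, which saves battery power. The process is slow, because an SU climbs one channel at a time and has to outwait both the PUs and the SUs above it. Lemma 3 of [1] gives the duration
$$T_{TR}=\left\lceil\frac{\log(\delta/(NU))}{\log(1-\theta)}\right\rceil\frac{N(N-1)}2 .$$

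It is observed in [1] that the length of the trek is governed by the channel statistics. This suggests a question: *which function of the channel statistics is the shortest possible duration of a collision-free trek?* Good channels reveal other SUs quickly, but there may be few of them. Poor channels allow many observations in parallel, but an SU that relies on them may learn nothing for a long time. We determine the best balance. Our contributions are as follows.

1. We propose the Trekking on Trees (TOT) algorithm. It causes no collision under any PU activity, and it attains the duration stated in the abstract (Theorem 1). With only the side information used in [1], it takes $O(\log(N/\delta)/\theta)$ slots, which removes the factor $N^2$ from $T_{TR}$.
2. We show that every algorithm, even one that collides freely, needs $\Omega(\Lambda/\mu_1)$ slots (Theorem 2). Hence, when nothing is known about $U$ and the vacancy probabilities are comparable, avoiding all collisions costs only a constant factor.
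3. We show that TOT is optimal among collision-free algorithms, up to an absolute constant, for every channel profile, every bound on the number of SUs and every confidence level (Theorem 3).

Section II reviews related work and Section III gives the model. Section IV presents TOT and its analysis. Section V proves the lower bounds. Section VI evaluates the formula on examples, and Section VII concludes.

## II. Literature Review

The musical chairs algorithm [3] estimates $U$ from collision counts. Trekking [1], [2] avoids this estimate and takes time quadratic in $N$ in the worst case. Starting from distinct channels, Boursier and Perchet [4] give the users the ranks $1,\dots,U$ in $O(N)$ slots, using deliberate collisions that are always observable. Without collision sensing, Huang, Combes and Trinh [5] assign ranks in $O(N^2\log(1/\delta)/\mu_1)$ slots by dividing one good channel into virtual channels. The lanes of Section IV combine this idea with the sequential hopping used in [1].

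Zhang, Combes and Yang [6] study error exponents for symmetry breaking among a fixed number of anonymous users. Naming anonymous stations is also classical in radio and beeping networks [7], [8]. In trekking, the symmetry is already broken, and the unknown is the set of users who are present.

Two general tools give faster treks than the above. First, with reliable channels and packets of $\log N$ bits, a prefix-sum tournament [9] computes ranks in $O(\log N)$ slots. Sending these packets bit by bit and repeating them against PU activity costs further logarithmic factors. Second, a trekking step is a comparator that fails to act when the channel is busy. Sorting networks have been used for renaming [10], and Leighton, Ma and Plaxton [11] construct networks of depth $O(\log N\log\log N)$ that tolerate a constant rate of such faults. Translated to trekking, this gives $O(\log N\log\log N/\theta)$ slots for constant $\delta$, the best bound in terms of $\theta$ that we can extract from earlier work. We know of no earlier lower bound for trekking, and no earlier bound that is tight for general channel statistics.

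Our proofs are self-contained but borrow several ideas. Tracing a delay backwards in time is standard in the simulation of protocols over noisy links [12], [13]. The splitting argument of Lemma 6 is a relative of Hansel's lemma [14] and of the lower bound for exclusive-write machines [15]. Lemma 7 uses a change of measure, as do the converses in [6].

## III. Network Model

There are $N\ge2$ channels and time is slotted. Channel $c$ is vacant with probability $\mu_c$, independently across channels and slots, where
$$0.9\ge\mu_1\ge\dots\ge\mu_N>0 .$$
The bound $0.9$ is needed only in Section V. A *cell* is a pair (slot, channel). A *pattern* specifies which cells are vacant.

We start where a successful CC phase of [1] ends. The SUs share a clock and the channel ranking, and they sit on distinct channels. The starting channel of an SU is its *label*. The set $S\subseteq\{1,\dots,N\}$ of labels and its size $U$ are unknown. The SUs know a bound $\bar U\ge U$ with $2\le\bar U\le N$. The choice $\bar U=N$ means that nothing is known about $U$. The algorithm may depend on $\mu$; Remark 1 covers the case in which only $\theta\le\mu_N$ is known.

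In each slot, an SU selects one channel and one of three modes.

- **Short:** it transmits if the channel is vacant.
- **Long:** it transmits if the channel is vacant and no SU on it is in short mode.
- **Listen:** it senses the channel and does not transmit.

The first two are the short and long sensing of [1]. The third is long sensing with the transmission withheld. A *collision* occurs when several SUs transmit in one cell. Every SU sees whether its channel is vacant, and a listener also sees whether some SU transmits there. As in [1], sensing is error-free.

TOT uses only this feedback and never uses long mode. In the lower bounds we allow more. Every SU in a cell learns whether zero, one or several SUs transmit, and in which mode. It also reads a lone transmission, whose length is unlimited. Private and shared randomness are allowed.

**Definition 1.** A trekking algorithm of duration $T$ runs for $T$ slots, by the end of which each SU either locks on a channel or withdraws. It *succeeds* if the $U$ SUs lock on the channels $1,\dots,U$. It is *$\delta$-reliable* if it succeeds with probability at least $1-\delta$ for every $S$ with $|S|\le\bar U$. It is *safe* if, for every such $S$, with probability one there is no collision and no two SUs lock on the same channel.

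After a safe trek, locked SUs can use short mode and withdrawn SUs can use long mode on their starting channels. Thus even a failed trek never leads to a collision.

Throughout, $0<\delta\le1/8$. Table I lists the notation. Note that $a_k$ is nonincreasing in $k$ and that $\Lambda>2$.

**Table I: Notations and Definitions**

| Notation | Definition |
|---|---|
| $A_k$, $a_k$ | $A_k=\mu_1+\dots+\mu_k$ and $a_k=A_k/k$ |
| $H$ | $\sum_{k=1}^N 1/A_k$ |
| $\Lambda$ | $\ln(\bar U/\delta)$ |
| $K$ | $\lceil N/\Lambda\rceil$ |
| $T^*$ | Least duration of a safe, $\delta$-reliable algorithm |

## IV. Trekking on Trees

TOT divides the labels into groups, ranks the SUs within each group, and then merges groups until one remains. In a merge, one SU from each group treks up a binary tree. The occupied nodes come to form a connected network, which then computes prefix sums one bit at a time. As the groups become fewer, they use fewer and better channels.

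### A. TOT Algorithm

**Lanes.** For $k\le N$, a *window* consists of $w_k=\lceil8/a_k\rceil$ slots and carries $k$ *lanes*. In slot $\tau\in\{0,\dots,w_k-1\}$ of the window, lane $j\in\{0,\dots,k-1\}$ uses channel
$$1+\big((j+\lfloor\tau k/w_k\rfloor)\bmod k\big).$$
Different lanes never share a cell. A window is *open* on a lane if one of that lane's cells is vacant. All SUs following the lane know whether this happened.

An SU *signals* 1 by following the lane in short mode, and signals 0 by listening. The signal reaches all listeners on the lane exactly when the window is open.

**Groups.** Put $L=\lfloor\log_2K\rfloor$ and $g=\lceil N/2^L\rceil$, so that $g\le2\Lambda+1$. At *level* $\ell\in\{0,\dots,L\}$, the integers $1,\dots,g2^L$ are cut into $2^\ell$ consecutive groups of equal size. Each SU belongs to the group containing its label. It holds a rank $r$ and a group size $n$. An SU with $r=1$ is a *leader*. Withdrawn SUs stay silent.

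Let $x_\ell=1/a_{2^\ell}$, which is nondecreasing in $\ell$.

> **Algorithm 1: TOT**
>
> 1. Run RollCall. Set $\ell_0=L$ and $s=0$.
> 2. While $\ell_s>0$:
>    - Let $\ell_{s+1}$ be the largest $\ell<\ell_s$ with $x_\ell\le x_{\ell_s}/2$, or $0$ if there is none.
>    - Set $B_s=\lceil\log_2(g+1)\rceil+L-\ell_{s+1}$ and $R_s=10B_s+\lceil2\Lambda\rceil+s$.
>    - Run Merge$(\ell_s,\ell_{s+1},B_s,R_s)$ and increase $s$ by one.
> 3. Unless withdrawn, lock on channel $r$.

**Subroutine 1: RollCall.** Each level-$L$ group follows its own lane, out of $2^L$ lanes, for $2g+\lceil2\Lambda\rceil$ windows. The SU with the $j$-th label of the group signals 1 whenever exactly $j-1$ earlier windows were open, and listens otherwise. If at least $g$ windows are open, every member learns which labels of the group are present. It sets $n$ to their number and $r$ to its own position among them. Otherwise the group withdraws.

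**Subroutine 2: Merge$(\ell,\ell',B,R)$.** This subroutine uses $2^\ell$ lanes. Put $d=\ell-\ell'$. Each level-$\ell'$ group is represented by a complete binary tree of depth $d$, whose leaves are the level-$\ell$ groups it contains. Each leader starts at its leaf, and its *weight* is the value $n$ that it holds. Other SUs stay silent.

Colour each node by its depth modulo 3 and by whether it is a left or a right child, counting roots as left. Each of the six colours has at most $2^\ell$ nodes in the forest, so nodes of the same colour can be given distinct lanes. A *round* consists of twelve windows, two for each colour.

In a round, the leader at node $v$ signals two bits on the lane of $v$. It also listens to the parent, the sibling and the children of $v$. This is possible because these nodes and $v$ have distinct colours. An empty node is heard as $(0,0)$. A node is *clear* in a round if both of its windows are open. There are three steps.

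*Step 1 (climb, $R$ rounds).* Every leader signals $(1,1)$. At the end of a round, a leader at a left child moves to the parent if the parent was clear and silent. A leader at a right child moves to the parent if both the parent and the sibling were clear and silent.

*Step 2 (add, $R$ rounds).* The leaders stay where they are. Define three numbers modulo $2^B$ for each node. If $v$ is empty, then $n_v=o_v=z_v=0$. If $v$ holds a leader of weight $c_v$, has left and right children $v_0,v_1$, and has parent $p$, then
$$n_v=c_v+n_{v_0}+n_{v_1},\qquad
(o_v,z_v)=\begin{cases}(0,\ n_v)&v\text{ is the root},\\ (o_p,\ z_p)&v\text{ is a left child},\\ (o_p+n_p-n_v,\ z_p)&v\text{ is a right child}.\end{cases}\tag{1}$$
Also put $e_v=o_v+n_{v_0}$. Terms for missing children are zero. The *string* of $v$ consists of the $3B$ bits of $n_v$, $o_v$ and $z_v$, in this order, each number starting from its least significant bit.

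Suppose the leader at $v$ has delivered $j-1<3B$ bits of its string. It is *ready* in either of two cases:

- $j\le B$, and each child, if any, has delivered at least $j$ bits;
- $j>B$, and the parent, if any, has delivered at least $j$ bits.

A ready leader can compute its $j$-th bit $b$, because the low bits of a sum or difference depend only on the low bits of the operands. It signals $(0,b)$. Every other leader signals $(1,1)$. A node *delivers* its second signal when it is clear and its first signal is 0. The node's occupant and its neighbours all see whether this happens. An empty node behaves as if it were always ready, and correctly delivers its all-zero string.

*Step 3 (report, $R$ windows).* Each level-$\ell$ group, including its leader, follows its own lane. A leader that has delivered all $3B$ bits signals the $2B$ bits of $(e_v,z_v)$, repeating each until a window is open. Everyone else listens. The group withdraws if fewer than $2B$ windows are open, or if the signalled value of $z_v$ is zero, which includes the case of silence. Otherwise each member replaces $(r,n)$ by $(e_v+r,z_v)$.

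For illustration, take $d=2$, groups with $2,0,1,3$ SUs, and all windows open. After two rounds of climbing, the leader of weight 2 is at the root, the leader of weight 1 is at its right child, and the leader of weight 3 is still at the last leaf. Step 2 gives $z=6$ and the offsets $e=0,2,3$. The three groups receive the ranks $\{1,2\}$, $\{3\}$ and $\{4,5,6\}$.

### B. Analysis of TOT Algorithm

**Lemma 1.** *On every lane, each window is open with probability at least $1-e^{-7}$, independently across windows. Among $R$ windows, fewer than $R/2$ are open with probability at most $2^{-R}$.*

**Proof:** Write $w=w_k$. The points $\tau k/w$ are equally spaced on a circle of length $k$. The lane uses one of the top $i$ channels exactly when this point lies in a certain half-open arc of length $i$. This happens in at least $iw/k-1$ slots. Summing by parts, with $\mu_{k+1}$ read as zero, the vacancy probabilities along the lane add up to at least
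$$\sum_{i=1}^k(\mu_i-\mu_{i+1})\Big(\frac{iw}k-1\Big)=wa_k-\mu_1\ge7 .$$
So all of its cells are busy with probability at most $e^{-7}$. The second claim follows from $2^Re^{-7R/2}\le2^{-R}$. ∎

**Lemma 2.** *TOT is safe. If no SU withdraws, it succeeds.*

**Proof:** Call a state *consistent* if, in each group:

- the remaining SUs hold the same $n$ and have distinct ranks in $\{1,\dots,n\}$;
- $n$ is at most the number of labels of $S$ in the group.

In RollCall, the members of a group see the same open windows. Hence at most one of them signals 1 at a time, and the resulting state is consistent.

Suppose a merge starts from a consistent state. Each leaf holds at most one leader. A node is entered only if it was empty, and it is entered from the right only if its left child was empty too. So a node never holds two leaders. Each lane therefore has at most one transmitter in each window, and there is no collision. By induction on the rounds, every bit delivered in Step 2 is the correct bit of its string.

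In a given tree, let $C$ be the set of occupied nodes all of whose ancestors are occupied. By (1), $z_v=0$ outside $C$, so the groups whose leaders are outside $C$ withdraw. On $C$, every $z_v$ equals the total weight $z$ of $C$. This is at most the number of labels of $S$ in the tree, which is less than $2^B$.

For $v\in C$, equation (1) divides the interval $(o_v,o_v+n_v]$ into the interval of the left child, the interval $(e_v,e_v+c_v]$, and the interval of the right child. Empty children receive nothing. Hence the intervals $(e_v,e_v+c_v]$ for $v\in C$ partition $(0,z]$, and the new state is consistent.

At level 0 there is one group, so the final ranks are distinct and at most $U$. Both claims follow. ∎

Call a node *good* in a round if it and its left child, if any, are clear, and *bad* otherwise. A *walk* is a sequence of nodes $v_1,\dots,v_R$ in which consecutive nodes are equal or joined by a tree edge. It is *slow* if $v_t$ is good in round $t$ for at most $R/2$ values of $t$.

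**Lemma 3.** *During $R$ rounds, a tree of depth $d$ has a slow walk with probability at most $2^{d+1-R}$.*

**Proof:** A node is bad with probability at most $4e^{-7}<2^{-8}$, and different rounds are independent. A fixed walk is thus slow with probability at most $2^R2^{-8R/2}=2^{-3R}$. There are at most $2^{d+1}4^R$ walks. ∎

In every merge, $B\ge d$ and $R\ge10B$.

**Lemma 4.** *If some leader has an empty parent at the end of Step 1, then its tree has a slow walk during Step 1.*

**Proof:** Time $t$ denotes the end of round $t$. A *waiting pair* $(a,p)$ consists of an empty node $p$ and a leader $a$ at a child of $p$. There is one at time $R$. From a waiting pair $(a,p)$ at time $t\ge1$, we construct one at time $t-1$.

1. Suppose $p$ held a leader $b$ at time $t-1$. Then $b$ moved to the parent $p'$ of $p$ in round $t$. Take $(b,p')$.
2. Otherwise, suppose $a$ moved to its node $v$ in round $t$. Take $(a,v)$.
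3. Otherwise, keep $(a,p)$. In this case $p$ was bad in round $t$. Indeed, if an empty node with an occupied child is good, it is entered from the left if the left child is occupied, and from the right if not.

Let $v_t$ be the empty node of the pair at time $t$. This is a walk, and $v_t$ can be good in round $t$ only in cases 1 and 2.

Leaders move up one step at a time and enter only empty nodes. So once $b$ is at a proper ancestor of the node of $a$, this remains true. Each use of case 1 therefore passes to a leader whose depth at time $R$ is strictly smaller, and case 1 occurs at most $d$ times.

Going backwards, case 1 decreases the depth of the empty node by one and case 2 increases it by one. Hence case 2 occurs at most $2d$ times. The walk has at most $3d\le R/2$ good rounds. ∎

**Lemma 5.** *If some leader has not delivered its whole string at the end of Step 2, then its tree has a slow walk during Step 2.*

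**Proof:** For a node $v$ and $1\le j\le3B$, put
$$h(v,j)=\begin{cases}j+d-\operatorname{depth}(v)&j\le B,\\ j+d+\operatorname{depth}(v)&j>B.\end{cases}$$
Then $1\le h\le3B+2d$. Call $(v,j)$ *pending* at time $t$ if $v$ has delivered fewer than $j$ bits. From a pending pair at time $t\ge1$, we construct one at time $t-1$.

1. If $j>1$ and $(v,j-1)$ is pending at time $t-1$, take it.
2. Otherwise, if $v$ is not ready in round $t$, then $(v',j)$ is pending at time $t-1$, where $v'$ is a child (for $j\le B$) or the parent (for $j>B$). Take it.
3. Otherwise, $v$ was ready but not clear in round $t$. Keep $(v,j)$.

Starting at time $R$, the nodes of these pairs form a walk. Cases 1 and 2 strictly decrease $h$, and in case 3 the node is bad. So the walk has at most $3B+2d\le R/2$ good rounds. ∎

**Theorem 1.** *TOT is safe and $\delta$-reliable, and its duration is $O(H+\Lambda/a_K)$, with an absolute constant.*

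The term $H$ pays for moving information up and down the trees. The term $\Lambda/a_K$ pays for the roll call and for the confidence level.

**Proof:** By Lemma 2, it suffices to bound the probability of a withdrawal and the duration.

*Withdrawals.* At most $\bar U$ groups or trees contain an SU, and $\bar U2^{-2\Lambda}\le\delta$. By Lemma 1, RollCall causes a withdrawal with probability at most $\bar U2^{-2g-2\Lambda}\le\delta/4$.

Suppose that nobody has withdrawn before merge $s$, and put $d_s=\ell_s-\ell_{s+1}$. By consistency, every nonempty group has a leader. If no nonempty tree has a slow walk in Steps 1 and 2, then Lemmas 4 and 5 show that every leader finishes with $z_v>0$. Step 3 then needs only $2B_s\le R_s/2$ open windows. By Lemmas 1 and 3, merge $s$ causes a withdrawal with probability at most
$$\bar U\big(2\cdot2^{d_s+1-R_s}+2^{-R_s}\big)\le\bar U\,2^{d_s+3-R_s}\le\delta\,2^{-6-s}.$$
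These probabilities add up to less than $\delta$.

*Duration.* We have $w_{2^\ell}\le9x_\ell$ and $x_L\le1/a_K$. So RollCall takes $O(\Lambda/a_K)$ slots. Merge $s$ takes $25R_s$ windows, that is,
$$O\big(x_{\ell_s}(L-\ell_{s+1}+\Lambda+s)\big)$$
slots. The value $x_{\ell_s}$ at least halves from each merge to the next. Hence the terms $\Lambda+s$ contribute $O(\Lambda/a_K)$ in total.

For the remaining terms, use $L-\ell_{s+1}=d_0+\dots+d_s$, and note that $x_\ell>x_{\ell_i}/2$ for $\ell_{i+1}<\ell\le\ell_i$. This gives
$$\sum_sx_{\ell_s}(L-\ell_{s+1})=\sum_id_i\sum_{s\ge i}x_{\ell_s}\le2\sum_id_ix_{\ell_i}\le4\sum_{\ell=1}^Lx_\ell .$$
Finally, $x_\ell=2^\ell/A_{2^\ell}\le2\sum_{2^{\ell-1}<k\le2^\ell}1/A_k$, so the last expression is at most $8H$. ∎

**Remark 1.** The probabilities enter the reliability proof only through Lemma 1. TOT can therefore be run with any commonly known nonincreasing lower bounds in place of $\mu$. Taking all of them equal to $\theta$, with $\bar U=N$, gives the duration $O(\log(N/\delta)/\theta)$. After a successful CC phase, the trekking term $UT_{TR}$ in the regret bound of [1, Theorem 1] thus becomes $O(U\log(N/\delta)/\theta)$.

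## V. Lower Bounds on the Duration of Trekking

Each proof in this section chooses a distribution on $S$. We can then fix the random bits of the algorithm so that its failure probability, averaged over $S$ and the pattern, is at most $\delta$.

There are finitely many sets $S$ and finitely many patterns, and every pattern has positive probability. So if the algorithm is safe, almost every choice of the bits gives a deterministic algorithm that is safe on *every* pattern and every admissible $S$. We therefore consider deterministic algorithms only.

We will use the inequality $1-p\ge e^{-3p}$ for $0\le p\le0.9$.

### A. Algorithms That May Collide

**Theorem 2.** *Every $\delta$-reliable algorithm, safe or not, has duration $T\ge\Lambda/(65\mu_1)$.*

**Proof:** Let each of the labels $1,\dots,\bar U$ be present independently with probability $1/2$. The empty set counts as a success. We reveal the pattern and some of the presence bits slot by slot. A label is *hidden* until its bit is revealed. We maintain the following property: the revealed information determines the observations of every label known to be present, and the observations that every hidden label would have if it were present.

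In each vacant cell of the current slot, inspect one by one the hidden labels that would use short mode there. Stop when two present ones are found or none is left. Do the same for long mode. The feedback in the cell no longer depends on the hidden bits, so the property is maintained. The hidden bits remain independent and fair. Let $m_t$ be their number after slot $t$.

Suppose that $i$ and $j$ are hidden at the end. Fix all other bits, and let $S_0$ be the set of other present labels. If the algorithm succeeds on $S_0$, $S_0\cup\{i\}$ and $S_0\cup\{j\}$, then both $i$ and $j$ lock on channel $|S_0|+1$. So it fails on $S_0\cup\{i,j\}$. It follows that
$$\Pr(m_T\ge2)\le4\delta\le1/2.\tag{2}$$

Labels 1 and 2 meet only busy cells with probability at least $(1-\mu_1)^{2T}$, and then both stay hidden. By (2),
$$6\mu_1T\ge\ln\frac1{4\delta}\ge\ln2.\tag{3}$$

Next, suppose that $n$ hidden labels would select a given channel in slot $t$, and let $D$ of them be revealed. If the cell is busy, $D=0$. Otherwise $D$ is stochastically at most $\min(n,G)$, where $G$ is the number of fair tosses needed to get four heads. For $\sigma_0=1/200$,
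$$\mathbb Ee^{\sigma_0G}=\Big(\frac{e^{\sigma_0}}{2-e^{\sigma_0}}\Big)^4<1.05 .$$
Using $e^y-1\le ye^y$, we get for $0<\sigma\le\sigma_0$ that
$$\mathbb Ee^{\sigma D}\le1+\mu_1\sigma n\,\mathbb Ee^{\sigma_0G}\le e^{1.05\mu_1\sigma n}.$$

Given the past, different channels are independent. With $\alpha=1-1.05\mu_1\ge e^{-4\mu_1}$, this gives
$$\mathbb E[e^{-\sigma m_t}\mid\text{past}]\le e^{-\alpha\sigma m_{t-1}} .$$
Iterating and using (2),
$$\tfrac12e^{-\sigma_0}\le\mathbb Ee^{-\sigma_0m_T}\le\exp(-\sigma_0\alpha^T\bar U).$$
Hence $\alpha^T\bar U\le1+200\ln2<140$, and so $4\mu_1T\ge\ln(\bar U/140)$. Together with (3),
$$\Lambda=\ln\frac{\bar U}{140}+\ln\frac1{4\delta}+\ln560\le(4+6+6\log_2560)\,\mu_1T\le65\mu_1T.\qquad∎$$

### B. Safe Algorithms

The next lemma shows that even a lone SU pays the term $H$, because it must allow for a second SU. The key observation is that a lone SU senses one channel per slot. It cannot tell independent channels from strongly correlated ones, and safety must hold in both cases.

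**Lemma 6.** *Every safe, $\delta$-reliable algorithm has duration $T\ge H/16$.*

**Proof:** Let $S$ be a uniformly random singleton. For each label $i$, consider the *solo run* with $S=\{i\}$. We drive all $N$ solo runs by one pattern, generated as follows. Let $\xi_1,\dots,\xi_T$ be independent and uniform on $[0,1]$, and make channel $c$ vacant in slot $t$ exactly when $\xi_t\le\mu_c$.

Each solo run has its true distribution. So the expected number of labels whose solo run fails to lock on channel 1 is at most $\delta N$. The number $Y_t$ of vacant channels in slot $t$ satisfies $\Pr(Y_t\ge k)=\mu_k$.

The *record* of a label lists, for each slot of its solo run, whether it transmitted in short mode, in long mode, or not at all. After slot $t$, partition the labels into *classes* with equal records.

If $i$ and $j$ are in one class after slot $t$, then the run with $S=\{i,j\}$ agrees with their solo runs up to that slot. This follows by induction. If neither transmits, neither affects the other. If both transmit in the same mode, safety puts them on different channels, and again neither affects the other. There are two consequences.

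- **(a)** In slot $t$, at most $Y_t$ members of a class transmit in any one mode.
- **(b)** In each final class, at most one solo run locks on channel 1.

Define $\Phi(m)=\sum_{k=2}^m1/A_k$, with $\Phi(0)=\Phi(1)=0$. The *potential* of a partition is the sum of $m\Phi(m)$ over its class sizes $m$. Initially it is $N\Phi(N)$.

Splitting $j$ labels off a set of size $m'\le m$ lowers the potential by
$$j\big(\Phi(m')-\Phi(j)\big)+(m'-j)\sum_{k=\max(2,\,m'-j+1)}^{m'}\frac1{A_k}\ \le\ \sum_{k=1}^j\Big(\Phi(m)-\Phi(k)+\frac1{a_m}\Big).$$
Here we used $(m'-j)/A_k\le k/A_k\le1/a_m$ in the second term.

In slot $t$, a class of size $m$ undergoes two such splits, one for each transmitting mode. By (a), each has $j\le\min(m,Y_t)$. Since $Y_t$ is independent of the past, the expected loss from this class is at most
$$2\sum_{k=1}^m\mu_k\Big(\Phi(m)-\Phi(k)+\frac1{a_m}\Big)=2\Big(\sum_{k=2}^m\frac{A_{k-1}}{A_k}+m\Big)\le4m .$$
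So the expected potential falls by at most $4N$ per slot.

By (b), a final class of size $m$ contains at least $m-1$ failing labels, and $m\Phi(m)\le2(m-1)\Phi(N)$. The expected final potential is therefore at most $2\delta N\Phi(N)$. It follows that
$$4T\ge(1-2\delta)\Phi(N)\ge\tfrac34\Phi(N).$$
Since $1/A_1\le2/A_2$, we have $H\le3\Phi(N)$, which completes the proof. ∎

For the second term, the SUs face a dilemma. In a short trek, the top $K$ channels have too few vacant cells to give every label a turn. On the other channels, some SU may never find a vacancy. The proof must also account for the help that this SU could get from the others.

**Lemma 7.** *If $16\le\Lambda\le N$, every safe, $\delta$-reliable algorithm has duration $T\ge\Lambda/(128a_K)$.*

**Proof:** We have $K\le2N/\Lambda\le N/8$. If $TA_K>N/64$, the claim follows at once. So assume that $TA_K\le N/64$.

Put $p=a_K$, so that $\mu_c\le p$ for $c>K$. Put $u=\lceil\bar U/\Lambda\rceil$, so that $u\le K$ and $u+1\le\bar U$. Give $u$ SUs uniformly random distinct labels, and let $F$ be the event of failure. Then $\Pr(F)\le\delta$.

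*Blocked SUs.* Give each SU an independent Bernoulli$(p)$ coin for each slot. If an SU is alone on a channel $c>K$, make the cell vacant exactly when its coin and a fresh Bernoulli$(\mu_c/p)$ variable both equal 1. Draw every other cell with a fresh Bernoulli$(\mu_c)$ variable. Channel choices depend only on earlier slots, so the run has its true distribution.

Call an SU *blocked* if all of its coins are zero. The number $X$ of blocked SUs is binomial with mean $\nu=u(1-p)^T$. Let $Q$ be the distribution conditioned on the last SU being blocked. By symmetry,
$$\mathbb E[X\mathbf 1_F]=\nu\,Q(F).\tag{4}$$

*A blocked SU usually causes failure.* We claim that $Q(F)\ge3/4$. A run under $Q$ can be generated as follows. Draw the set $S'$ of the first $u-1$ labels, an ordinary pattern $\omega$, and a uniform label $i\notin S'$. Run $S'\cup\{i\}$ on $\omega$, but make busy every cell with $c>K$ that is visited by $i$ alone.

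Define a pattern $\omega^\circ$ that does not depend on $i$. It agrees with $\omega$ on the top $K$ channels and on the cells visited when $S'$ runs alone on $\omega$. It is busy everywhere else. The number $V$ of its vacant cells satisfies
$$\mathbb EV\le TA_K+T(u-1)p\le2TA_K\le N/32 .$$

Fix $S'$ and $\omega$. Call $i\notin S'$ *quiet* if it never transmits in the run of $S'\cup\{i\}$ on $\omega^\circ$. An SU does not affect the others before its first transmission. If two labels $i,i'$ made their first transmissions in the same cell and mode, they would therefore collide in the run of $S'\cup\{i,i'\}$ on $\omega^\circ$. This set has $u+1\le\bar U$ members, so safety forbids it. Hence at most $2V$ labels are not quiet.

If $i$ is quiet, the members of $S'$ act on $\omega^\circ$ exactly as they do alone on $\omega$. By induction on the slots, the run under $Q$ then coincides with the run on $\omega^\circ$. In both runs, the cells on the top $K$ channels and the cells visited by $S'$ follow $\omega$, and all other cells visited by $i$ are busy.

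For this run to succeed, $i$ must lock on the one channel of $\{1,\dots,u\}$ that $S'$ leaves free. If two quiet labels did so, both would lock there in the run that contains both, contrary to safety. So at most one quiet label leads to success. Since $N\ge16$ and $u\le N/8$,
$$1-Q(F)\le\frac{2\,\mathbb EV+1}{N-u+1}\le\frac{N/8}{N/2}=\frac14 .$$

*Conclusion.* By (4) and the Cauchy–Schwarz inequality,
$$\tfrac9{16}\nu^2\le\delta\,\mathbb EX^2\le\delta(\nu+\nu^2).$$
As $\delta\le1/8$, this gives $\nu\le3\delta$. Since $\nu\ge ue^{-3pT}$,
$$3a_KT\ge\ln\frac u{3\delta}\ge\Lambda-\ln(3\Lambda)\ge\frac\Lambda2.\qquad∎$$

**Theorem 3.** *There is an absolute constant $C$ such that, for all $2\le\bar U\le N$, all $0<\delta\le1/8$ and all $0.9\ge\mu_1\ge\dots\ge\mu_N>0$,*
$$\frac1{272}\Big(H+\frac\Lambda{a_K}\Big)\le T^*\le C\Big(H+\frac\Lambda{a_K}\Big).$$

**Proof:** The upper bound is Theorem 1. Lemma 6 gives $H\le16T^*$. It remains to show that $\Lambda/a_K\le256T^*$.

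- If $\Lambda<16$, then $\Lambda/a_K\le16N/A_N\le16H\le256T^*$.
- If $16\le\Lambda\le N$, apply Lemma 7.
- If $\Lambda>N$, then $a_K=\mu_1$, and Theorem 2 applies. ∎

**Remark 2.** Suppose that nothing is known about $U$, so $\bar U=N$. Splitting the sum $H$ at $K$ gives $H\le(1+\ln K)/a_K+N/A_K\le2\Lambda/a_K$. Hence
$$T^*=\Theta\left(\frac{\ln(N/\delta)}{a_{\lceil N/\ln(N/\delta)\rceil}}\right).$$
The duration is then set by the average quality of the best $N/\ln(N/\delta)$ channels. If this average is within a constant factor of $\mu_1$, Theorem 2 shows that TOT is optimal, up to a constant, even among algorithms that collide.

**Remark 3.** For small $\bar U$, safety has a real cost. With $\bar U=2$, let each SU stay on channel 1 and choose between short mode and listening by a fair coin. An SU that hears the other falls silent and locks on channel 2. An SU that hears nobody locks on channel 1. This unsafe rule fails with probability at most $(1-\mu_1/2)^T$, whatever $N$ is. By Lemma 6, a safe rule needs at least $(\ln N)/(16\mu_1)$ slots.

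## VI. Examples and Comparison

Table II evaluates Theorem 3 on five channel profiles. The second extends Case 2 of the simulations in [1] to general $N$. On every profile, an SU that runs TSN alone from channel $N$ needs at least $N(N-1)/2$ slots.

**Table II: Optimal Duration of a Safe Trek**

| Vacancy probabilities | Order of $A_k$ | Order of $T^*$ |
|---|---|---|
| $\mu_i=\theta$ | $k\theta$ | $\ln(N/\delta)/\theta$ |
| $\mu_i=0.8(N+1-i)/N$ | $k$ | $\ln(N/\delta)$ |
| $\mu_i=1/2$ for $i\le m$, and $\mu_i\le1/N$ otherwise | $\min(k,m)$ | $N/m+\ln(N/\delta)$ |
| $\mu_i=0.9/\sqrt i$, with $\Lambda\le N$ | $\sqrt k$ | $\sqrt{N\ln(\bar U/\delta)}$ |
| $\mu_i=0.9/i$, with $\Lambda\le\sqrt N$ | $\ln(k+1)$ | $N/\ln N$ |

The second row shows that the worst channel need not matter. Its vacancy probability is of order $1/N$, yet the trek takes logarithmic time.

The fourth row shows that the optimal duration can depend on the number of SUs that must be accommodated. For fixed $\delta$, it is of order $\sqrt N$ when $\bar U=2$ and of order $\sqrt{N\ln N}$ when $\bar U=N$.

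In the last row, polling all labels on the best channel takes order $N$ slots, and so does waiting for a vacancy on a typical starting channel. The optimum beats both by a factor of order $\ln N$.

These comparisons concern growth rates. The constants in TOT are large and have not been optimized, and we claim no improvement for small networks such as the eight-channel testbed of [1].

## VII. Conclusions and Future Works

We determined, up to absolute constants, how long a collision-free trek must take as a function of the channel statistics, the bound on the number of SUs and the confidence level. Trekking on trees attains this duration with energy detection alone. Long packets and shared randomness cannot improve it by more than a constant factor.

The result concerns the trekking phase, and it takes a common ranking, distinct starting channels and error-free sensing as given. Two questions remain open. The first is whether one algorithm can attain the optimal duration on every profile when it knows only the ranking. The second is the optimal duration on strongly uneven profiles when collisions are allowed, which Theorems 1 and 2 place between the orders $\Lambda/\mu_1$ and $H+\Lambda/a_K$.

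## References

[1] R. Kumar, S. J. Darak, M. K. Hanawal and A. Yadav, "Distributed learning algorithms for opportunistic spectrum access in infrastructure-less networks," arXiv:1810.02989, 2018.

[2] M. K. Hanawal and S. J. Darak, "Multi-player bandits: A trekking approach," arXiv:1809.06040, 2018.

[3] J. Rosenski, O. Shamir and L. Szlak, "Multi-player bandits – a musical chairs approach," in *Proc. ICML*, 2016.

[4] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *Proc. NeurIPS*, 2019.

[5] W. Huang, R. Combes and C. Trinh, "Towards optimal algorithms for multi-player bandits without collision sensing information," arXiv:2103.13059, 2021.

[6] R. Zhang, R. Combes and S. Yang, "Symmetry breaking over multiway channels," arXiv:2611.09466, 2026.

[7] K. Nakano and S. Olariu, "Randomized initialization protocols for ad hoc networks," *IEEE Trans. Parallel Distrib. Syst.*, vol. 11, 2000.

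[8] B. S. Chlebus, G. De Marco and M. Talo, "Naming a channel with beeps," arXiv:1608.04174, 2016.

[9] R. E. Ladner and M. J. Fischer, "Parallel prefix computation," *J. ACM*, vol. 27, 1980.

[10] D. Alistarh, J. Aspnes, K. Censor-Hillel, S. Gilbert and M. Zadimoghaddam, "Optimal-time adaptive strong renaming, with applications to counting," in *Proc. PODC*, 2011.

[11] T. Leighton, Y. Ma and C. G. Plaxton, "Breaking the $\Theta(n\log^2n)$ barrier for sorting with faults," *J. Comput. Syst. Sci.*, vol. 54, 1997.

[12] S. Rajagopalan and L. J. Schulman, "A coding theorem for distributed computation," in *Proc. STOC*, 1994.

[13] K. Censor-Hillel, B. Haeupler, D. E. Hershkowitz and G. Zuzic, "Erasure correction for noisy radio networks," arXiv:1805.04165, 2018.

[14] G. Hansel, "Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables," *C. R. Acad. Sci. Paris*, vol. 258, 1964.

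[15] S. Cook, C. Dwork and R. Reischuk, "Upper and lower time bounds for parallel random access machines without simultaneous writes," *SIAM J. Comput.*, vol. 15, 1986.
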